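\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\M}{\mathsf M}
\newcommand{\pp}{\mathsf p}
\newcommand{\one}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\seeapp}{\noindent\emph{Proof.} See Appendix~\ref{app}.\medskip}

\title{Exact asymptotic minimax risk and the cost of adaptation\\ for latent proportions in bivariate Poisson mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two counts are conditionally independent Poisson variables with means $SU$ and $S(1-U)$, where $(S,U)$ has an arbitrary law on $[a,b]\times[0,1]$ and $0<a<b<\infty$. Ali (2026) found the leading term of the logarithm of the minimax squared-error risk for $\theta=\E[U]$. We determine the risk itself up to a factor $1+o(1)$. It decreases along a staircase whose steps have explicit heights and locations. The passage from one step to the next is described by a Gaussian experiment with a single noisy coordinate. An exponentially tilted Chebyshev estimator is rate optimal for all sample sizes, and is asymptotically minimax along a set of sample sizes of logarithmic density one. The untilted estimator loses an unbounded factor, whatever its degree. Along the same set, requiring parametric risk when $\operatorname{Cov}(S,U)=0$ multiplies the minimax risk asymptotically by $4(\sqrt b+\sqrt a)^2/(\sqrt b-\sqrt a)^2$.
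\end{abstract}

\noindent\textbf{MSC:} Primary 62G05; secondary 62G20, 62C20.

\noindent\textbf{Keywords:} Poisson mixtures, latent proportions, exact minimax constants, weighted Chebyshev approximation, limit experiments, adaptive estimation.

\section{Introduction}

When events of two types are counted on many units, each unit has its own event rate and its own share of first-type events. Pooling the counts weights the units by their rates, so it recovers the average share only if rate and share are uncorrelated. This paper determines how accurately the average share can be estimated without that assumption.

We use the model of Ali \cite{Ali}. The observations $Y_i=(X_{i1},X_{i2})$, $1\le i\le n$, are independent copies of a pair $(X_1,X_2)$. Given a latent vector $(S,U)$, its components are independent, with
\begin{equation}\label{model}
X_1\sim\operatorname{Pois}(SU),\qquad X_2\sim\operatorname{Pois}\{S(1-U)\}.
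\end{equation}
The law $Q$ of $(S,U)$ ranges over the set $\mathcal Q$ of all probability measures on $[a,b]\times[0,1]$, and the bounds $0<a<b<\infty$ are fixed and known. The target and its minimax risk are
\[
\theta(Q)=\E_Q[U],\qquad
R_n^*=\inf_{\widehat\theta}\sup_{Q\in\mathcal Q}\E_Q\{\widehat\theta-\theta(Q)\}^2 .
\]
Put
\[
r=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad \lambda=-\log r,\qquad L_n=\frac{\log n}{\log\log n}.
\]
The main theorem of \cite{Ali} states that
\begin{equation}\label{ali}
R_n^*=\exp\{-(2\lambda+o(1))L_n\}.
\end{equation}
To our knowledge this is the best available result. It leaves a factor $e^{o(L_n)}$ undetermined, and so gives neither the order of $R_n^*$ nor a multiplicative constant; see \cite[Remark~3.1]{Ali}.

Linear functionals of univariate Poisson mixtures were studied by Cavalier and Hengartner \cite{CH}, and mixing densities by Hengartner \cite{Hen} and Roueff and Ryd\'en \cite{RR}. For an affine functional on a convex model, Donoho and Liu \cite{DL} and Polyanskiy and Wu \cite{PW} express the minimax risk, up to constant factors, through a modulus of continuity. The modulus must still be evaluated in each problem, and those results do not give exact constants. Chebyshev polynomials normalized at zero were used for support size estimation by Wu and Yang \cite{WY}. Chien and Milenkovic \cite{CM} treated that problem by exponentially weighted Chebyshev approximation.

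The result closest in form to ours is that of Yi and You \cite{YY} on the missing mass of nearly uniform distributions. Their minimax constant is fixed between successive moment thresholds, and a bounded normal mean problem appears at each threshold. The order of the critical moment is fixed there, whereas here it tends to infinity. Piecewise asymptotics also occur in signal detection for extremely ill-posed Gaussian models \cite{ISS}. Rates of the Lambert type obtained below occur in the extrapolation of entire functions \cite{BDM}.

Our first contribution is an asymptotic equivalent for $R_n^*$. Define
\begin{equation}\label{constants}
\gamma=\frac{(b-a)^2}{16b},\qquad
\kappa=\frac{b-a}{2}\sqrt{\frac ab},\qquad
\delta_k=e^{-\kappa}r^k,\qquad
V_k=\frac{e^{-4\gamma}\,k!}{4\gamma^k},
\end{equation}
and let $\Lambda_n>e\gamma$ solve
\begin{equation}\label{Lambda}
\Lambda_n\log\frac{\Lambda_n}{e\gamma}=\log n .
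\end{equation}
We prove that, along the full sequence of sample sizes,
\begin{equation}\label{intro-main}
R_n^*\sim e^{-(b-a)\sqrt{a/b}}\;r^{2m_n}\,\Psi_r(V_{m_n}/n),
\qquad m_n=\lfloor\Lambda_n\rfloor .
\end{equation}
The function $\Psi_r$ is the minimax risk of a limit experiment that involves $(a,b)$ only through $r$. It is continuous and nondecreasing, equals $1$ on $[0,1]$, and tends to $r^{-2}$ at infinity. In particular, $R_n^*\sim\delta_k^2$ whenever $V_k\ll n\ll V_{k+1}$. It also follows that $R_n^*\asymp e^{-2\lambda\Lambda_n}$, which is of strictly smaller order than $e^{-2\lambda L_n}$.

Our second contribution concerns estimators. Multiplying the Chebyshev residual by $e^{-\beta s}$, with $\beta=(b-a)/(2b)$, and correcting its phase gives a rate-optimal linear estimator. The polynomial estimator of \cite{Ali} is not rate optimal for any choice of degree.

Our third contribution concerns the submodel $\operatorname{Cov}(S,U)=0$. By \cite[Theorem~4.2]{Ali}, risk $O(1/n)$ on this submodel is compatible with the exponent in \eqref{ali}. We show that adaptation has a cost in the constant. For most sample sizes that cost is exactly the factor $4/r^2$.

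Section~\ref{sec:model} introduces the observable quantities. Section~\ref{sec:minimax} presents the estimator, the limit experiment and the main theorem. Section~\ref{sec:adapt} treats adaptation, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendix.

\section{Model and observable moments}\label{sec:model}

\subsection{Total counts and signs}

Let $D=X_1+X_2$. If $D\ge1$, draw a sign $\varepsilon$ equal to $1$ with probability $X_1/D$ and to $-1$ otherwise. If $D=0$, set $\varepsilon=0$. Given $(S,U,D)$ with $D\ge1$, the sign has mean $2U-1$. An estimator that uses these signs can be replaced by its conditional expectation given the data, with no increase in risk. When $U\in\{0,1\}$, the pair $(D,\varepsilon)$ is a one-to-one function of $(X_1,X_2)$.

We write $\nu(h)=\int h\,d\nu$, and $\Delta_s$ for the unit mass at $s$. The signed measure
\[
\sigma_Q(A)=\E_Q[(2U-1)\one\{S\in A\}]
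\]
has a density bounded by one in absolute value with respect to the law of $S$, and $\sigma_Q(1)=2\theta(Q)-1$.

Let $\pp_s(d)=e^{-s}s^d/d!$, and let $\mathcal H=L^2(\pp_b)$, with norm $\|\cdot\|$. For $g\in\mathcal H$ and $0\le s\le b$, put $\M g(s)=\sum_d g(d)\pp_s(d)$. Then $\M g(0)=g(0)$. Since $\pp_s\le e^b\pp_b$,
\begin{equation}\label{dom}
\{\M g(s)\}^2\le \sum_dg(d)^2\pp_s(d)\le e^b\|g\|^2 .
\end{equation}
Because $g(0)-g(D)$ vanishes when $D=0$, conditioning gives
\begin{equation}\label{identity}
\E_Q[\varepsilon\{g(0)-g(D)\}]=g(0)\{2\theta(Q)-1\}-\sigma_Q(\M g).
\end{equation}

\subsection{Tilted moments}

Set
\[
c=\frac{a+b}2,\qquad \rho=\frac{b-a}4,\qquad \beta=\frac{2\rho}{b}=1-\frac cb,\qquad N_k=\sqrt{V_k},
\]
so that $\gamma=\rho^2/b$. We identify $[a,b]$ with $[0,\pi]$, for both functions and measures, through
\[
s=c-2\rho\cos\phi .
\]
The endpoint $s=b$ corresponds to $\phi=\pi$. We have $\cosh\lambda=c/(2\rho)$ and $4\gamma\sinh\lambda=\kappa$. In particular, $s=0$ corresponds to $\phi=\ii\lambda$.

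Define
\[
\Phi(t,d)=e^{(\beta+t)c}(1-\beta-t)^d,\qquad \psi_k(d)=\partial_t^k\Phi(t,d)\big|_{t=0}.
\]
The Poisson generating function gives $\M\Phi(t,\cdot)(s)=e^{(\beta+t)(c-s)}$, and hence
\[
\M\psi_k(s)=e^{\beta(c-s)}(c-s)^k .
\]
The $\psi_k$ are Charlier polynomials multiplied by a geometric sequence. The value of $\beta$ is chosen to make them orthogonal at the largest intensity $b$, where the variance is greatest (Lemma~\ref{lem:basis}).

\section{Exact minimax asymptotics}\label{sec:minimax}

\subsection{Tilted Chebyshev construction}

Let $T_k$ be the Chebyshev polynomial of the first kind. Define $g_k$ by expanding $T_k(y/(2\rho))$ in powers of $y$ and replacing $y^j$ by $\psi_j$. Then
\[
h_k(s):=\M g_k(s)=e^{4\gamma\cos\phi}\cos k\phi .
\]
To make the oscillation of constant amplitude, put
\[
G_k=\sum_{l\ge0}\frac{(-4\gamma)^l}{l!}\,g_{|k-l|}.
\]
The series converges in $\mathcal H$ by Lemma~\ref{lem:cheb}. Summing the exponential series gives
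\begin{equation}\label{Hk}
H_k(s):=\M G_k(s)=\cos(k\phi+4\gamma\sin\phi),\qquad G_k(0)=\cosh(k\lambda+\kappa).
\end{equation}
The term $4\gamma\sin\phi$ is the classical Bernstein--Szeg\H{o} phase for an exponential weight; see \cite[Chapter~XII]{Sz}. Our linear estimator is
\begin{equation}\label{estimator}
\widehat\theta_{n,k}=\frac12+\frac1{2n}\sum_{i:\,D_i\ge1}\frac{X_{i1}-X_{i2}}{D_i}\left\{1-\frac{G_k(D_i)}{G_k(0)}\right\}.
\end{equation}
Lemma~\ref{lem:cheb} shows that $\|G_k\|\le CN_k$. With \eqref{dom}, \eqref{identity} and $2G_k(0)\ge1/\delta_k$, this gives
\begin{equation}\label{biasvar}
\theta(Q)-\E_Q\widehat\theta_{n,k}=\frac{\sigma_Q(H_k)}{2G_k(0)}\in[-\delta_k,\delta_k],
\qquad
\operatorname{Var}_Q\widehat\theta_{n,k}\le C\delta_k^2\,\frac{V_k}n,
\end{equation}
where $C$ depends only on $(a,b)$.

\subsection{Limit experiment and exact constant}

Since $V_{k+1}/V_k\to\infty$, at most one degree $m$ has $V_m$ comparable to $n$. On the scale $\delta_m$, the estimators of lower degree have negligible noise. Their differences reveal linear relations among the numbers $x_j=\sigma_Q(H_{m-j})$. The estimator of degree $m$ reveals one further relation, with noise that comes from intensities close to $b$. This leads to the following experiment.

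For a probability measure $F$ on $[0,\pi]$, let $\mathcal X_F$ be the set of sequences $x=(x_j)_{j\ge0}$ of the form
\begin{equation}\label{XF}
x_j=\re\int e^{\ii j\phi}f(\phi)\,F(d\phi),\qquad f\text{ complex and Borel},\quad |f|\le1 .
\end{equation}
Given $v\ge0$, one observes $W=(W_j)_{j\ge0}$, where
\begin{equation}\label{limit}
W_0=\frac{x_1}r-x_0+\sqrt{vF(\{\pi\})}\,Z,\qquad
W_j=\frac{x_{j+1}}r-x_j\quad(j\ge1),
\end{equation}
and $Z$ is standard normal. The measure $F$ is known and the target is $x_1/r$. Define
\begin{equation}\label{Psi}
\Psi_r(v)=\sup_F\,\inf_T\,\sup_{x\in\mathcal X_F}\E\{T(W)-x_1/r\}^2,
\end{equation}
where $T$ ranges over Borel functions.

\begin{proposition}\label{prop:Psi}
The function $\Psi_r$ is continuous and nondecreasing on $[0,\infty)$. It equals $1$ on $[0,1]$ and tends to $r^{-2}$ at infinity. Moreover $\frac45\overline\Psi_r\le\Psi_r\le\overline\Psi_r$, where
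\[
\overline\Psi_r(v)=\max_{0\le p\le1}\ \min_{0\le u\le1}\ \{(1-p)^2+pvu^2\}\left(\frac{1+ru}{u+r}\right)^2 .
\]
\end{proposition}
\seeapp

\begin{theorem}\label{thm:main}
Fix $0<a<b<\infty$. Let $n\to\infty$, possibly along a subsequence, and let $m=m_n$ be integers such that $V_{m-1}/n\to0$ and $V_{m+1}/n\to\infty$. Then
\[
R_n^*=\{1+o(1)\}\,\delta_m^2\,\Psi_r(V_m/n).
\]
The choice $m_n=\lfloor\Lambda_n\rfloor$ satisfies both conditions along the full sequence.
\end{theorem}
\seeapp

For the upper bound, we apply a nearly minimax rule for \eqref{limit} to differences of estimators of consecutive degrees. For the lower bound, we embed finite subproblems of \eqref{limit} in the model \eqref{model}. The mixing laws used have a rapidly oscillating density, which moves $\theta$, and an atom at $b$, which hides the oscillation.

\subsection{Explicit constants and the exact rate}

For large $n$, let $k_n=\max\{k:V_k\le n\}$, and put
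\[
\mathcal N=\{n:\ V_{k_n}\log^2k_n\le n\le V_{k_n+1}/\log^2k_n\}.
\]

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] The set $\mathcal N$ has logarithmic density one, that is, $\sum_{n\in\mathcal N,\,n\le x}1/n\sim\log x$. As $n\to\infty$ in $\mathcal N$,
\[
R_n^*\sim\sup_{Q\in\mathcal Q}\E_Q\{\widehat\theta_{n,k_n}-\theta(Q)\}^2\sim e^{-(b-a)\sqrt{a/b}}\,r^{2k_n}.
\]
\item[(ii)] Along the full sequence, the maximal risk of $\widehat\theta_{n,k_n}$ is $O(R_n^*)$, and
\[
\liminf_{n\to\infty}e^{2\lambda\Lambda_n}R_n^*=\frac{e^{-2\kappa}}{r},\qquad
\limsup_{n\to\infty}e^{2\lambda\Lambda_n}R_n^*=\frac{e^{-2\kappa}}{r^3}.
\]
\item[(iii)] We have
\[
-\log R_n^*=2\lambda L_n\left\{1+\frac{\log\log\log n+1+\log\gamma+o(1)}{\log\log n}\right\}.
\]
\end{enumerate}
\end{corollary}
\seeapp

\begin{remark}
Part (iii) contains \eqref{ali} and implies $e^{2\lambda L_n}R_n^*\to0$. The equivalence $R_n^*\sim Ce^{-2\lambda L_n}$, which is left undecided in \cite[Remark~3.1]{Ali}, therefore fails for every $C>0$.
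\end{remark}

Let $\widehat\theta^{\,\mathrm{Ch}}_{n,m}$ be the unprojected polynomial estimator of \cite[Section~3.1]{Ali}. It is the sample mean of a polynomial in $(X_1,X_2)$ whose conditional expectation is $U\{1-P_m(S)\}$, where
\[
P_m(s)=\frac{T_m((c-s)/(2\rho))}{\cosh m\lambda}.
\]

\begin{proposition}\label{prop:untilted}
There is $c_0=c_0(a,b)>0$ such that, for all large $n$,
\[
\inf_{m\ge1}\sup_{Q\in\mathcal Q}\E_Q\{\widehat\theta^{\,\mathrm{Ch}}_{n,m}-\theta(Q)\}^2\ge R_n^*\exp\left(\frac{c_0\sqrt{L_n}}{\log L_n}\right).
\]
\end{proposition}
\seeapp

\section{Adaptation to zero latent covariance}\label{sec:adapt}

Let $\mathcal Q_0=\{Q\in\mathcal Q:\operatorname{Cov}_Q(S,U)=0\}$. The ratio estimator $\widehat\theta_R=\sum_iX_{i1}/\sum_iD_i$, with $0/0=0$, has risk at most $K_R/n$ on $\mathcal Q_0$ for a constant $K_R=K_R(a,b)$ \cite[Lemma~A.4]{Ali}. Let $R_n^{\mathrm{ad}}(K)$ be the infimum of the maximal risk over $\mathcal Q$, taken among estimators whose risk on $\mathcal Q_0$ is at most $K/n$.

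\begin{theorem}\label{thm:adapt}
For every fixed $K\ge K_R+1$, as $n\to\infty$ in $\mathcal N$,
\[
\frac{R_n^{\mathrm{ad}}(K)}{R_n^*}\longrightarrow\frac4{r^2}.
\]
\end{theorem}
\seeapp

The two factors have different origins. A law in $\mathcal Q_0$ can lie at one end of the interval of values of $\theta$ compatible with the data. An adaptive estimator must then report that end instead of the midpoint, which costs the factor $4$. It must also avoid large errors under that law with probability polynomially close to one. This replaces $n$ by $n/\log n$ and loses one step of the staircase, which costs the factor $r^{-2}$.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} determines the minimax risk to first order for every fixed pair $(a,b)$. On the steps, the constant and an asymptotically minimax estimator are explicit. In the transitions, which have logarithmic density zero, the constant is the value of the variational problem \eqref{Psi}. We have no closed form for $\Psi_r$ on $(1,\infty)$, although Proposition~\ref{prop:Psi} evaluates it within a factor $5/4$. The limits are taken as the degree grows, and the degree grows very slowly with $n$, so we make no claim about their accuracy at moderate sample sizes. Unknown support bounds, and bounds that vary with $n$, are not covered.

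\appendix
\section{Proofs and auxiliary results}\label{app}

Constants $C$ do not depend on $n$, $m$ or $k$. In a relation between elements of $\mathcal H$, the symbol $o(1)$ denotes a term whose norm tends to zero. For a finite signed measure $\nu$ on $[0,b]$, put
\[
\nu^\flat(d)=\frac1{\pp_b(d)}\int\pp_s(d)\,\nu(ds).
\]
This function is bounded, and $\langle\nu^\flat,g\rangle=\nu(\M g)$ for $g\in\mathcal H$. In particular,
\begin{equation}\label{mass}
|\nu(1)|\le\|\nu^\flat\|.
\end{equation}

\subsection*{Scores of large degree}

\begin{lemma}[Orthogonal scores]\label{lem:basis}
The functions $e_k=\rho^{-k}\psi_k/(2N_k)$, $k\ge0$, form an orthonormal basis of $\mathcal H$. Writing $D$ for the function $d\mapsto d$, we have $\|(D-k)e_k\|\le C\sqrt{k+1}$.
\end{lemma}

\begin{proof}
Since $1-\beta=c/b$ and $(b-c)^2/b=4\gamma$,
\[
\langle\Phi(t,\cdot),\Phi(t',\cdot)\rangle
=\exp\bigl[(2\beta+t+t')c+b\{(c/b-t)(c/b-t')-1\}\bigr]=e^{-4\gamma+btt'}.
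\]
Thus the $\psi_k$ are orthogonal, with $\|\psi_k\|^2=e^{-4\gamma}b^kk!=4\rho^{2k}V_k$. If $g$ is orthogonal to all of them, the entire function $t\mapsto\sum_dg(d)\pp_b(d)(c/b-t)^d$ vanishes identically, so $g=0$.

Finally, $d\,\Phi=(c/b-t)(c\Phi-\partial_t\Phi)$. Differentiating $k$ times at $t=0$ gives
\[
De_k=\left(k+\frac{c^2}b\right)e_k-\frac c{\sqrt b}\bigl(\sqrt{k+1}\,e_{k+1}+\sqrt k\,e_{k-1}\bigr),
\]
which proves the last claim.
\end{proof}

We set $e_k=0$ for $k<0$.

\begin{lemma}[Chebyshev scores and their duals]\label{lem:cheb}
\begin{enumerate}
\item[(i)] The series defining $G_k$ converges in $\mathcal H$, $\|G_k\|\le CN_k$, and
\[
\frac{G_k}{N_k}=\sum_{j\ge0}\frac{(-\gamma)^j}{j!}e_{k-2j}+o(1)\qquad(k\to\infty).
\]
\item[(ii)] There are $e_k^*\in\mathcal H$ with $\|e_k^*\|\le e^{2\gamma}$ and $e_k^*=\sum_{j\ge0}\frac{\gamma^j}{j!}e_{k+2j}+o(1)$ such that every finite signed measure $\nu$ on $[0,b]$ satisfies
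\[
\nu^\flat=\sum_{k\ge0}\frac{\nu(h_k)}{N_k}\,e_k^* .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $k\ge1$, the expansion $2T_k(y/2)=\sum_{j\le k/2}(-1)^j\frac k{k-j}\binom{k-j}jy^{k-2j}$ gives
\[
\frac{g_k}{N_k}=\sum_{j\le k/2}\frac{(-\gamma)^j}{j!}\,\alpha_{k,j}\,e_{k-2j},
\qquad
\alpha_{k,j}=\frac{k\,(k-j-1)!}{\sqrt{k!\,(k-2j)!}} .
\]
Here $\alpha_{k,0}=1$. For $j\ge1$,
\[
\alpha_{k,j}^2=\frac k{k-1}\prod_{l=1}^{j-1}\frac{k-j-l}{k-1-l}\le2,
\]
and $\alpha_{k,j}\to1$ for fixed $j$. By dominated convergence, the bound and the expansion in (i) hold with $g_k$ in place of $G_k$.

For $k,l\ge1$ we have $|k-l|!/k!\le l!/k$ and $\bigl||k-l|-k\bigr|\le l$. Hence $N_{|k-l|}/N_k\le C^l\sqrt{l!/k}$. Since $\sum_lC^l/\sqrt{l!}<\infty$ for every $C$, the series for $G_k$ converges, also when $k=0$, and $\|G_k-g_k\|\le CN_k/\sqrt k$ for $k\ge1$.

(ii) The identity $(2\cos\phi)^k=\sum_{j=0}^k\binom kj\cos(k-2j)\phi$ gives
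\begin{equation}\label{inverse}
e_k=\sum_{j\le k/2}\frac{\gamma^j}{j!}\,\alpha^*_{k,j}\,\frac{g_{k-2j}}{N_{k-2j}},
\qquad
\alpha_{k,j}^*=\prod_{l=1}^j\left(\frac{k-j+l}{k-2j+l}\right)^{1/2},
\end{equation}
except that $\alpha^*_{k,j}$ is halved when $k=2j$. We have $\alpha^*_{k,j}\le\binom{2j}j^{1/2}\le2^j$, and $\alpha_{k,j}^*\to1$ for fixed $j$. Therefore
\[
e_k^*=\sum_{j\ge0}\frac{\gamma^j}{j!}\alpha^*_{k+2j,j}\,e_{k+2j}
\]
satisfies the stated bound and expansion. The series proposed for $\nu^\flat$ converges absolutely, because $|h_k|\le Cr^{-k}$ on $[0,b]$. By \eqref{inverse}, it has the same inner product as $\nu^\flat$ with every $e_k$.
\end{proof}

The following function is both the efficient score and the least favorable direction at the critical degree:
\begin{equation}\label{xi}
\xi_m=\sum_{j,l\ge0}\frac{\gamma^j(-\gamma)^l}{j!\,l!}\,e_{m+2j-2l}.
\end{equation}

\begin{lemma}[Critical score]\label{lem:xi}
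Let $\zeta_m=\xi_m+o(1)$ as $m\to\infty$. Then $\|\zeta_m\|\to1$, $\zeta_m(d)\to0$ for each fixed $d$, and
\[
\|\zeta_m\one\{|\zeta_m|>\eta N_m\}\|\to0\qquad\text{for every }\eta>0 .
\]
\end{lemma}

\begin{proof}
For $m+2j\ge0$, the coefficient of $e_{m+2j}$ in $\xi_m$ is the $j$th Fourier coefficient of $t\mapsto\exp(\gamma e^{\ii t}-\gamma e^{-\ii t})$. This function has modulus one, so $\|\xi_m\|\to1$ by Parseval's identity.

Let $I_m=\{d:|d-m|\le m^{2/3}\}$. Lemma~\ref{lem:basis} gives $\|e_{m+2j}\one_{I_m^c}\|\to0$ for each fixed $j\in\mathbb Z$. The coefficients in \eqref{xi} are summable, so $\|\zeta_m\one_{I_m^c}\|\to0$. This proves the second claim.

Uniformly in $d\in I_m$, we have $\pp_b(d)=e^{o(m)}b^m/m!$. Hence
\[
\frac{\zeta_m(d)^2}{V_m}\le\frac{\|\zeta_m\|^2}{V_m\pp_b(d)}=(\gamma/b)^me^{o(m)}\to0,
\]
because $\gamma<b/16$. Thus $\{|\zeta_m|>\eta N_m\}\subset I_m^c$ for large $m$, and the last claim follows.
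\end{proof}

\subsection*{The limit experiment}

We use two elementary facts. First, dominated convergence in \eqref{XF} gives
\begin{equation}\label{atom}
\lim_{J\to\infty}\frac1J\sum_{j=1}^J(-1)^jW_j=-\left(1+\frac1r\right)F(\{\pi\})\re f(\pi).
\end{equation}
The noiseless observations therefore determine the contribution of the atom at $\pi$ to $x$.

Second, the probability measure $\omega(d\phi)=\pi^{-1}(1-r^2)(1-2r\cos\phi+r^2)^{-1}d\phi$ on $[0,\pi]$ satisfies $\int\cos j\phi\,d\omega=r^{|j|}$. Let $F=(1-p)\omega+p\Delta_\pi$ with $0<p<1$. Taking $f(\pi)=0$, and $f=\pm1$ or $f=\pm e^{-\ii\phi}$ elsewhere, shows that $\mathcal X_F$ contains the two pairs
\begin{equation}\label{pairs}
\pm(1-p)(r^j)_{j\ge0}\qquad\text{and}\qquad\pm(1-p)(r^{|j-1|})_{j\ge0}.
\end{equation}
All four points have $W_j=0$ for $j\ge1$. The two points of the first pair also give the same law of $W_0$.

\begin{proof}[Proof of Proposition~\ref{prop:Psi}]
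\emph{Upper bound.} Fix $F$ and put $p=F(\{\pi\})$ and $t=x_1/r$. The numbers $y_j=x_j-tr^j$, $j\ge1$, are observable, since $y_1=0$ and $y_{j+1}=r(y_j+W_j)$. By \eqref{atom}, so is $A=p\re f(\pi)$.

For $0\le u\le1$, let $B(z)=(u+z)/(1+uz)=\sum_jB_jz^j$, with $B\equiv1$ if $u=1$. Such Blaschke factors are the classical extremals for Zolotarev problems; see \cite{Peh}. Define
\[
T=\frac1{B(r)}\Bigl\{AB(-1)+uW_0-\sum_{j\ge1}B_jy_j\Bigr\}.
\]
Then
\[
B(r)(T-t)=u\sqrt{pv}\,Z-\re\int_{[0,\pi)}B(e^{\ii\phi})f\,dF .
\]
The integral has modulus at most $1-p$. Hence $\Psi_r\le\overline\Psi_r$. The choices $u=1$ and $u=0$ give $\Psi_r\le1$ on $[0,1]$ and $\Psi_r\le r^{-2}$ everywhere.

\emph{Limits and continuity.} The first pair in \eqref{pairs} has Bayes risk $(1-p)^2$ under equal weights, so $\Psi_r\ge1$. The Bayes risk of the second pair tends to $(1-p)^2/r^2$ as $v\to\infty$, so $\Psi_r(v)\to r^{-2}$. Adding independent noise shows that $\Psi_r$ is nondecreasing. For $\tau\ge1$, the set $\mathcal X_F$ contains $\mathcal X_F/\tau$, and the estimator $\tau T(W/\tau)$ shows that $\Psi_r(\tau^2v)\le\tau^2\Psi_r(v)$. Continuity follows.

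\emph{Lower bound.} We use a hardest one-dimensional subfamily, as in \cite{DL}. Fix $v>0$ and $0<p<1$. Let $M$ be the inner minimum in $\overline\Psi_r(v)$, attained at $u_*$, and put $y_*=(u_*+r)/(1+ru_*)$.

Let $\mathcal L$ be the set of pairs $(B(0),B(r))$, where $B$ ranges over the functions in the disc algebra with real coefficients and $|B|\le1$. This set is convex and symmetric. By the Schwarz--Pick inequality,
\[
\sqrt{(1-p)^2+pvu^2}-\sqrt M\,y\ge0\qquad\text{for }(u,y)\in\mathcal L,
\]
with equality at $(u_*,y_*)\in\mathcal L$. The first-order condition at this minimum, together with symmetry, gives
\[
|ty-wu|\le1-p\ \text{ on }\mathcal L,\qquad\text{where now}\quad t=\frac{My_*}{1-p},\quad w=\frac{pvu_*}{1-p}.
\]
A function $B$ with real coefficients attains its maximum modulus on the upper half circle. By the Hahn--Banach and Riesz theorems, there is therefore a complex measure $\mu$ on $[0,\pi]$, of total variation $\|\mu\|_{\mathrm{var}}\le1-p$, such that
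\[
x_j:=\re\int e^{\ii j\phi}d\mu=tr^j-w\one\{j=0\}\qquad(j\ge0).
\]
Take $F=|\mu|+(1-\|\mu\|_{\mathrm{var}})\Delta_\pi$. On the segment $\{\tau x:|\tau|\le1\}\subset\mathcal X_F$, the target is $\tau t$. The only informative observation is normal, with mean $\tau w$ and variance at least $pv$.

For a bounded normal mean, the minimax risk is at least $4/5$ of the minimax linear risk \cite{DLM}. Thus
\[
\Psi_r(v)\ge\frac45\,\frac{t^2pv}{pv+w^2}=\frac45M .
\]
Taking the supremum over $p$ completes the proof.
\end{proof}

A \emph{finite subproblem} consists of a measure $F$ with $0<F(\{\pi\})<1$ and a prior on finitely many points $x^1,\dots,x^L\in\mathcal X_F$ that have the same $(W_j)_{j\ge1}$. Such points satisfy
\begin{equation}\label{slice}
x^\ell_j-x^1_j=t_\ell r^j-w_\ell\one\{j=0\}\qquad(j\ge0)
\end{equation}
for some real $t_\ell,w_\ell$. Up to known shifts, the task is to estimate $t_\ell$ from $w_\ell+\sqrt{vF(\{\pi\})}\,Z$.

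We also need a compact version of the experiment. Let
\[
\Omega=\{(F,p,x):\ 0\le p\le F(\{\pi\}),\ x\in\mathcal X_F\}.
\]
At $(F,p,x)$ one observes $p$, the moments $F(s^k)$ for $k\ge1$, and $W$ as in \eqref{limit} but with noise $\sqrt{pv}\,Z$. Let $\mathcal D$ be the set of bounded continuous functions of finitely many of these coordinates.

\begin{lemma}[Finite reduction]\label{lem:reduction}
Let $v>0$. The set $\Omega$ is compact for weak convergence of $F$ and coordinatewise convergence of $(p,x)$. The number $\Psi_r(v)$ equals the supremum of the Bayes risks of finite subproblems. It also equals $\inf_{T\in\mathcal D}\max_\Omega\E(T-x_1/r)^2$.
\end{lemma}

\begin{proof}
Suppose $F_n\to F$ weakly and $|f_n|\le1$. Along a subsequence, $f_nF_n$ converges weakly to a complex measure $\mu$. For continuous $\varphi$ we have $|\mu(\varphi)|\le F(|\varphi|)$, so $\mu=fF$ with $|f|\le1$. Also $\limsup F_n(\{\pi\})\le F(\{\pi\})$. Thus $\Omega$ is a closed subset of a compact metric space.

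Let $\Psi^-$ be the supremum over finite subproblems and $\Psi^+$ the infimum over $\mathcal D$. Clearly $\Psi^-\le\Psi_r(v)\le\Psi^+$, and $\Psi^-\ge1$ by \eqref{pairs}. It remains to prove $\Psi^+\le\Psi^-$.

The integrated risk is convex in $T\in\mathcal D$. It is affine and continuous in the prior, and the priors on $\Omega$ form a compact convex set. By the minimax theorem \cite{Fan}, $\Psi^+$ is the maximum over priors of the infimum over $\mathcal D$ of the integrated risk. Since $\mathcal D$ is dense in $L^2$ of any law of the observations, that infimum is the Bayes risk.

Fix a prior and condition on $p$, on $(W_j)_{j\ge1}$, and on $F$, which is determined by its moments. It suffices to bound each conditional Bayes risk by $\Psi^-$. If $F(\{\pi\})=0$, the estimator $W_0$ has error $|x_0|\le1$. If $F(\{\pi\})=1$, then $x$ is known by \eqref{atom}.

In the remaining case, increase the noise variance to $vF(\{\pi\})>0$. This cannot decrease the Bayes risk. Let $\varphi$ be the noise density, and write $t=x_1/r$ and $w=t-x_0$. The Bayes risk of a conditional prior $\Pi$ is then
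\[
\int t^2\,d\Pi-\int_{\mathbb R}\frac{\{\int t\,\varphi(y-w)\,d\Pi\}^2}{\int\varphi(y-w)\,d\Pi}\,dy .
\]
Since $t$ and $w$ are bounded, this expression is weakly continuous in $\Pi$ by dominated convergence. Approximating $\Pi$ by finitely supported priors on its support shows that it is at most $\Psi^-$.
\end{proof}

\subsection*{Upper and lower bounds at a transition}

\begin{lemma}[Upper bound]\label{lem:upper}
If $m\to\infty$ and $V_m/n\to v\in(0,\infty)$, then $\limsup R_n^*/\delta_m^2\le\Psi_r(v)$.
\end{lemma}

\begin{proof}
We first reduce the variance of $G_m$ with a negligible change of its mean. Put
\[
G_m^\sharp=\sum_{j\ge0}\frac{\gamma^j}{j!}\frac{N_m}{N_{m+2j}}G_{m+2j},\qquad
\zeta_m=\frac{G_m^\sharp-G_m^\sharp(0)}{N_m}.
\]
Since $N_m/N_{m+2j}\le(\gamma/m)^j$, formula \eqref{Hk} gives $\M G_m^\sharp=H_m+O(1/m)$ on $[a,b]$ and $2\delta_mG_m^\sharp(0)\to1$. Lemma~\ref{lem:cheb}(i) and $\delta_mN_m\to\infty$ give $\zeta_m=\xi_m+o(1)$.

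Define
\[
\vartheta_0=\frac12-\frac{N_m}{2nG_m^\sharp(0)}\sum_{i=1}^n\varepsilon_i\zeta_m(D_i),
\qquad \vartheta_j=\widehat\theta_{n,m-j}\quad(1\le j\le m).
\]
With $(D)_k$ denoting the falling factorial, put
\[
\widehat W_j=\frac{r^j(\vartheta_j-\vartheta_{j+1})}{\delta_m},\qquad
\widehat p=\frac1n\sum_i\zeta_m(D_i)^2,\qquad
\widehat M_k=\frac1n\sum_i(D_i)_k .
\]
For a fixed $T\in\mathcal D$, the estimator
\[
\widehat\theta=\vartheta_1+\delta_m\,T(\widehat p,\widehat M,\widehat W)
\]
is defined once $m$ is large.

Take any sequence $Q_n\in\mathcal Q$. Write $\theta_n=\theta(Q_n)$ and $p_n=\E_{Q_n}\zeta_m(D)^2$, and let $F_n$ be the law of $S$. Let $x^{(n)}\in\mathcal X_{F_n}$ correspond to
\[
f_n=e^{-\ii(m\phi+4\gamma\sin\phi)}\,\frac{d\sigma_{Q_n}}{dF_n},
\]
so that $x_j^{(n)}=\sigma_{Q_n}(H_{m-j})$ for $j\le m$. By \eqref{dom} and compactness, every subsequence has a further subsequence along which $(F_n,p_n,x^{(n)})\to(F,p,x)$ with $x\in\mathcal X_F$. We work along such a subsequence.

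For fixed $d_0$ and $d\ge d_0$ we have $\pp_s(d)\le e^{b-s}(s/b)^{d_0}\pp_b(d)$. By Lemma~\ref{lem:xi}, the terms with $d<d_0$ contribute $o(1)$ to $p_n$, and $\|\zeta_m\|\to1$. Hence
\[
p\le\int e^{b-s}(s/b)^{d_0}\,dF .
\]
Letting $d_0\to\infty$ shows that $p$ is at most the mass of $F$ at $s=b$. Thus $(F,p,x)\in\Omega$.

For fixed $j\ge1$ we have $V_{m-j}/n\to0$, so \eqref{biasvar} gives
\begin{equation}\label{L2}
(\theta_n-\vartheta_j)/\delta_m\to r^{-j}x_j\qquad\text{in }L^2 .
\end{equation}
Since $\zeta_m(0)=0$, the variable $\varepsilon\zeta_m(D)$ has second moment $p_n$. Its mean is $O(1/(\delta_mN_m))=o(1)$ by \eqref{identity}. It satisfies Lindeberg's condition, by Lemma~\ref{lem:xi}, \eqref{dom} and $n\asymp N_m^2$. Therefore $\widehat p\to p$ in probability, and the central limit theorem with \eqref{identity} gives
\[
(\theta_n-\vartheta_0)/\delta_m\Rightarrow x_0-\sqrt{pv}\,Z .
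\]
Also $\widehat M_k\to F(s^k)$ in probability, since $\widehat M_k$ has mean $F_n(s^k)$ and variance $O(1/n)$.

The arguments of $T$ thus converge jointly in law to the observations at $(F,p,x)$. As $T$ is bounded and continuous, \eqref{L2} with $j=1$ yields
\[
\delta_m^{-2}\,\E_{Q_n}(\widehat\theta-\theta_n)^2\to\E_{(F,p,x)}(T-x_1/r)^2 .
\]
The sequence $Q_n$ was arbitrary, so $\limsup R_n^*/\delta_m^2\le\max_\Omega\E(T-x_1/r)^2$. Lemma~\ref{lem:reduction} completes the proof.
\end{proof}

Let $P_*$ be the law of $(D,\varepsilon)$ when $S=b$ and $U$ is uniform on $\{0,1\}$.

\begin{lemma}[Embedding of a finite subproblem]\label{lem:embed}
Fix a finite subproblem, with $p=F(\{\pi\})$ and $t_\ell,w_\ell$ as in \eqref{slice}, and fix $0<\alpha<1$. For all large $m$ there are $Q^1,\dots,Q^L\in\mathcal Q$, under which $U\in\{0,1\}$, with the following properties as $m\to\infty$.
\begin{enumerate}
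\item[(i)] $\theta(Q^\ell)-\theta(Q^1)=\delta_m\{\alpha t_\ell+o(1)\}$.
\item[(ii)] The laws $P^\ell$ of $(D,\varepsilon)$ satisfy $P^1\ge\{p-o(1)\}P_*$ and
\[
N_m\frac{P^\ell-P^1}{P_*}+\alpha w_\ell\,\varepsilon\,\xi_m(D)\to0\qquad\text{in }L^2(P_*).
\]
\item[(iii)] $\sigma_{Q^1}(\varphi)\to0$ for every continuous $\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a $2\pi$-periodic function $u$, write $u_j=(2\pi)^{-1}\int_{-\pi}^\pi e^{\ii j\phi}u(\phi)\,d\phi$. Write $[B,h]=\pi^{-1}\int_0^\pi Bh\,d\phi$.

\emph{Step 1: smoothing.} We construct smooth periodic functions $q,u^1,\dots,u^L$, independent of $m$, such that $q$ is even, all $u^\ell_j$ are real, and
\begin{equation}\label{smooth}
|u^\ell|<q,\qquad[q,1]=1-p,\qquad u_j^\ell-u_j^1=\alpha\bigl(t_\ell r^j-w_\ell\one\{j=0\}\bigr)\quad(j\ge0).
\end{equation}
Let $f^\ell$ represent $x^\ell$. By \eqref{atom}, $\re f^\ell(\pi)$ does not depend on $\ell$. We may therefore set $f^\ell(\pi)=0$ without affecting \eqref{slice}. Extend $x^\ell_j$ to $j\in\mathbb Z$ by \eqref{XF}.

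For $0<\tau<1$, let $K_\tau(\phi)=\sum_{j\in\mathbb Z}\tau^{|j|}e^{\ii j\phi}>0$ and set
\begin{align*}
\bar q(\phi)&=\frac12\int_{[0,\pi)}\{K_\tau(y-\phi)+K_\tau(y+\phi)\}\,F(dy),\\
\bar u^\ell(\phi)&=\frac12\int_{[0,\pi)}\{K_\tau(y-\phi)f^\ell(y)+K_\tau(y+\phi)\overline{f^\ell(y)}\}\,F(dy).
\end{align*}
Then $|\bar u^\ell|\le\bar q$, $[\bar q,1]=1-p$ and $\bar u_j^\ell=\tau^{|j|}x_j^\ell$. Define $\eta>0$ by $\alpha(1-p+\eta)=1-p$. Choose $\tau$ so close to one that $\max_\ell|t_\ell|\sum_{j\ge1}(1-\tau^j)r^j<\eta$. Then \eqref{smooth} holds for
\[
q=\alpha(\bar q+\eta),\qquad
u^\ell=\alpha\Bigl\{\bar u^\ell+t_\ell\sum_{j\ge1}(1-\tau^j)r^je^{-\ii j\phi}\Bigr\}.
\]

\emph{Step 2: oscillating densities.} Put $z_\ell=e^{\ii(m\phi+4\gamma\sin\phi)}u^\ell/q$. There is $z_*\in(0,1)$, independent of $m$, such that $|z_\ell|\le z_*$. Since $z_\ell(-\phi)=\overline{z_\ell(\phi)}$, the functions
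\[
A^\ell=q+2q\sum_{j=2,4,\dots}\re z_\ell^j,\qquad
B^\ell=2q\sum_{j=1,3,\dots}\re z_\ell^j
\]
are even. Moreover
\[
A^\ell\pm B^\ell=q\,\frac{1-|z_\ell|^2}{|1\mp z_\ell|^2}
\]
is bounded above and away from zero, uniformly in $m$.

Let $0\le k\le m$ and $j\ge2$. The number $[q\re z_\ell^j,h_k]$ is the average of the Fourier coefficients of orders $jm\pm k\ge m$ of the function
\[
q\,(u^\ell/q)^j\,e^{4\gamma(\cos\phi+\ii j\sin\phi)}.
\]
Its second derivative is bounded by $Cj^2z_*^j$. Two integrations by parts show that the terms with $j\ge2$ contribute $O(m^{-2})$ in total. Computing the term $j=1$ directly, we obtain, uniformly in $0\le k\le m$,
\begin{equation}\label{moments}
[A^\ell-q,h_k]=O(m^{-2}),\qquad
[B^\ell,h_k]=\widetilde u^\ell_{m-k}+\widetilde u^\ell_{m+k}+O(m^{-2}),
\end{equation}
where $\widetilde u^\ell=u^\ell\exp(4\gamma e^{\ii\phi})$.

Since $\widetilde u_j^\ell=\sum_{l\ge0}(4\gamma)^lu^\ell_{j+l}/l!$, relation \eqref{smooth} gives
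\[
\widetilde u_j^\ell-\widetilde u_j^1=\alpha\bigl(t_\ell e^{4\gamma r}r^j-w_\ell\one\{j=0\}\bigr)\qquad(j\ge0).
\]
On the other hand, $h_k(0)=e^{4\gamma\cosh\lambda}\cosh k\lambda$ and $\kappa=4\gamma\sinh\lambda$, so
\begin{equation}\label{hk0}
2\delta_mh_k(0)=e^{4\gamma r}(r^{m-k}+r^{m+k}).
\end{equation}
Define signed measures on $[0,b]$ by
\[
\mu^\ell=(A^\ell-q)\frac{d\phi}\pi,\qquad
\nu^\ell=(B^\ell-B^1)\frac{d\phi}\pi-2\alpha t_\ell\delta_m\,\Delta_{s=0}.
\]
We have shown that, for $0\le k\le m$,
\[
\mu^\ell(h_k)=O(m^{-2}),\qquad \nu^\ell(h_k)=-\alpha w_\ell\one\{k=m\}+O(m^{-2}).
\]

\emph{Step 3: exact moments.} For real $y_0,\dots,y_m$, the function
\[
E=e^{-4\gamma\cos\phi}\Bigl(y_0+2\sum_{k=1}^my_k\cos k\phi\Bigr)
\]
satisfies $[E,h_k]=y_k$ for $k\le m$, and $|E|\le2e^{4\gamma}\sum_k|y_k|$. Add such functions to every $A^\ell$, and to $B^\ell$ for $\ell\ge2$, keeping the same notation. We choose them so that, for $0\le k\le m$,
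\begin{equation}\label{exact}
\mu^\ell(h_k)=0,\qquad
\nu^\ell(h_k)=
\begin{cases}
-\alpha w_\ell\,\dfrac{(-\gamma)^l}{l!}\dfrac{N_k}{N_m},&k=m-2l,\\[2mm]
0,&m-k\text{ odd}.
\end{cases}
\end{equation}
For $1\le l\le m/2$ we have $N_{m-2l}/N_m\le\gamma^l/\sqrt{m(m-1)}$. The required corrections therefore satisfy $\sum_k|y_k|=O(1/m)$, and $A^\ell\pm B^\ell$ remains positive and bounded for large $m$.

For $k>m$, boundedness of the densities and \eqref{hk0} give $|\mu^\ell(h_k)|+|\nu^\ell(h_k)|\le Cr^{m-k}$. Furthermore,
\[
\sum_{k>m}r^{m-k}\frac{N_m}{N_k}\le\sum_{l\ge1}\left(\frac1r\sqrt{\frac\gamma m}\right)^l\to0 .
\]
Lemma~\ref{lem:cheb}(ii), \eqref{exact} and \eqref{xi} now give
\begin{equation}\label{flat}
N_m(\mu^\ell)^\flat=o(1),\qquad N_m(\nu^\ell)^\flat=-\alpha w_\ell\,\xi_m+o(1).
\end{equation}

\emph{Step 4: the mixing laws.} Put $p_\ell=1-[A^\ell,1]=p-\mu^\ell(1)$. By \eqref{mass} and \eqref{flat}, $p_\ell=p+o(1/N_m)$. For large $m$, a probability measure $Q^\ell\in\mathcal Q$ is therefore defined by
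\[
Q^\ell(d\phi,\ 2U-1=\pm1)=\frac12\Bigl\{(A^\ell\pm B^\ell)\frac{d\phi}\pi+p_\ell\Delta_\pi(d\phi)\Bigr\}.
\]
It has $\sigma_{Q^\ell}=B^\ell d\phi/\pi$. Hence, by \eqref{mass} and \eqref{flat},
\[
2\{\theta(Q^\ell)-\theta(Q^1)\}-2\alpha t_\ell\delta_m=\nu^\ell(1)=O(1/N_m)=o(\delta_m),
\]
which is (i).

The atom gives $P^1\ge p_1P_*$. The function $(\Delta_{s=0})^\flat$ is supported at $d=0$, where $\varepsilon=0$. Consequently
\[
\frac{P^\ell-P^1}{P_*}=(\mu^\ell-\mu^1)^\flat(D)+(p_\ell-p_1)+\varepsilon\,(\nu^\ell)^\flat(D),
\]
and (ii) follows from \eqref{flat}.

Finally, $B^1$ was not modified, so \eqref{moments} gives $\sigma_{Q^1}(h_k)\to0$ for each fixed $k$. The $h_k$ span a dense subspace of $C[a,b]$, and $\sigma_{Q^1}$ has total variation at most one. This proves (iii).
\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
If $m\to\infty$ and $V_m/n\to v\in(0,\infty)$, then $\liminf R_n^*/\delta_m^2\ge\Psi_r(v)$.
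\end{lemma}

\begin{proof}
Fix a finite subproblem, with prior weights $\Pi_\ell$ and Bayes risk $\mathcal B$. Fix $\alpha<1$ and take the laws of Lemma~\ref{lem:embed}. Put $\Xi=-\varepsilon\xi_m(D)P_*/P^1$. Then
\[
\frac{P^\ell}{P^1}=1+\frac{\alpha w_\ell\,\Xi+\Upsilon_\ell}{N_m},\qquad \E_{P^1}\Upsilon_\ell^2\to0 .
\]
The symmetry of $\varepsilon$ under $P_*$ gives $\E_{P^1}\Xi=0$, and hence $\E_{P^1}\Upsilon_\ell=0$. Since $P_*/P^1\le1/p+o(1)$, Lemma~\ref{lem:xi} shows that $\Xi$ satisfies Lindeberg's condition and that $\limsup\E_{P^1}\Xi^2\le1/p$. Pass to a subsequence that realizes the lower limit in the statement and along which $\E_{P^1}\Xi^2\to I\le1/p$.

Let $\mathcal L_\ell$ be the likelihood ratio of $(P^\ell)^{\otimes n}$ to $(P^1)^{\otimes n}$. Under the latter law, Lindeberg's condition implies that the largest of the $n$ terms $|\alpha w_\ell\Xi_i+\Upsilon_{\ell,i}|/N_m$ tends to zero in probability. It also implies that the sum of their squares tends to $\alpha^2w_\ell^2I/v$ in probability. Expanding the logarithm and applying the central limit theorem gives, jointly in $\ell$,
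\[
\mathcal L_\ell\Rightarrow\exp\left\{\alpha w_\ell\sqrt{I/v}\,Z-\frac{\alpha^2w_\ell^2I}{2v}\right\}.
\]
These are the likelihood ratios for observing $w_\ell$ with Gaussian noise of variance $v/(\alpha^2I)\ge pv$, or for observing nothing if $I=0$.

By Lemma~\ref{lem:embed}(i), comparison with the Bayes risk gives
\[
\frac{R_n^*}{\delta_m^2}\ge\E_{(P^1)^{\otimes n}}\min_{y\in\mathbb R}\sum_\ell\Pi_\ell\,\mathcal L_\ell\,\{y-\alpha t_\ell-o(1)\}^2 .
\]
The minimum is a nonnegative continuous function of the likelihood ratios and the target values. By Fatou's lemma for convergence in law, the lower limit is at least $\alpha^2\mathcal B$. Let $\alpha\to1$ and apply Lemma~\ref{lem:reduction}.
\end{proof}

\subsection*{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypotheses force $m\to\infty$. By Proposition~\ref{prop:Psi}, $\Psi_r$ extends to a positive continuous function on $[0,\infty]$. It therefore suffices to prove $R_n^*/\delta_m^2\to\Psi_r(v)$ along subsequences on which $V_m/n\to v\in[0,\infty]$. For $0<v<\infty$, this follows from Lemmas~\ref{lem:upper} and~\ref{lem:lower}.

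Let $v=0$. For each fixed $u>0$, we eventually have $\lceil V_m\rceil\le n\le\lceil V_{m+1}/u\rceil$. The minimax risk is nonincreasing in the sample size. Applying the two lemmas at these two sample sizes gives
\[
r^2\Psi_r(u)\le\liminf\frac{R_n^*}{\delta_m^2}\le\limsup\frac{R_n^*}{\delta_m^2}\le\Psi_r(1)=1 .
\]
The left side tends to one as $u\to\infty$.

If $v=\infty$, the case $v=0$ applies with $m-1$ in place of $m$. It gives $R_n^*\sim\delta_{m-1}^2=r^{-2}\delta_m^2$.

It remains to check the choice $m_n=\lfloor\Lambda_n\rfloor$. By Stirling's formula,
\[
\log V_k=(k+\tfrac12)\log\frac{k+\frac12}{e\gamma}+O(1).
\]
Comparison with \eqref{Lambda} shows that, for $k=\Lambda_n+O(1)$,
\begin{equation}\label{stirling}
\log(V_k/n)=(k+\tfrac12-\Lambda_n)\log\Lambda_n+O(1).
\end{equation}
The factor $k+\frac12-\Lambda_n$ is at most $-\frac12$ for $k=m_n-1$, and at least $\frac12$ for $k=m_n+1$.
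\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) The sum of $1/n$ over $V_k\le n<V_{k+1}$ is $\log k+O(1)$. The integers of this block outside $\mathcal N$ contribute $O(\log\log k)$. Summing over $k$ gives the density statement. Along $\mathcal N$, Theorem~\ref{thm:main} applies with $m=k_n$ and $V_m/n\to0$, so $R_n^*\sim\delta_{k_n}^2$. By \eqref{biasvar}, $\widehat\theta_{n,k_n}$ attains this value.

(ii) For large $n$ we have $k_n\in\{m_n-1,m_n\}$, where $m_n=\lfloor\Lambda_n\rfloor$. The first claim follows from \eqref{biasvar} and $\Psi_r\ge1$. With $y_n=\Lambda_n-m_n$, the theorem gives
\[
e^{2\kappa+2\lambda\Lambda_n}R_n^*\sim r^{-2y_n}\Psi_r(V_{m_n}/n).
\]
Suppose $y_n\to y$ along a subsequence. By \eqref{stirling}, the right side tends to $r^{-2y-2}$ if $y<\frac12$, and to $r^{-2y}$ if $y>\frac12$. If $y=\frac12$, its limit points lie in $[r^{-1},r^{-3}]$. Every $y\in[0,1]$ occurs, because $\Lambda_n\to\infty$ and $\Lambda_{n+1}-\Lambda_n\to0$. The lower and upper limits are therefore $r^{-1}$ and $r^{-3}$.

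(iii) Equation \eqref{Lambda} gives $\log\Lambda_n=\log\log n-\log\log\log n+o(1)$. Substitute this in $\Lambda_n=\log n/(\log\Lambda_n-1-\log\gamma)$, and use $-\log R_n^*=2\lambda\Lambda_n+O(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:untilted}]
Take $Q=\Delta_{(b,1)}$. The absolute bias is $|P_m(b)|=1/\cosh m\lambda\ge r^m$. One summand of the estimator is a polynomial $g(D)$ with $\M g=1-P_m$. Write $P_m(b+y)=\sum_j\omega_jy^j$. Orthogonality of the Charlier polynomials \cite[Section~2.81]{Sz} gives
\[
\operatorname{Var}g(D)=\sum_{j\ge1}j!\,b^j\omega_j^2 .
\]
We have
\[
\cosh(m\lambda)\,P_m(b+y)=\pm\tfrac12\rho^{-m}\prod_{l=1}^m(y+d_l),
\]
where all $d_l\ge0$, and at least $m/2$ of them are at least $2\rho$. For $1\le j\le m/2$, the inequality $\binom Nj\ge(N/j)^j$ therefore gives $|\omega_{m-j}|\ge\frac12r^m\rho^{-m}(m\rho/j)^j$. Using $(m-j)!\ge m!/m^j$, we find
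\[
\operatorname{Var}g(D)\ge r^{2m}V_m\,(m\gamma/j^2)^j .
\]
Choose $j=\lfloor\sqrt{m\gamma}/e\rfloor$. For some $c_1>0$ and all large $m$, the risk is then at least $r^{2m}V_me^{c_1\sqrt m}/n$. This bound is eventually increasing in $m$.

Let $k=k_n$ and $l=\lfloor c_1\sqrt k/(2\log k)\rfloor$. For $m\le k-l$, the squared bias is at least $r^{2k}e^{2\lambda l}$. For $m>k-l$, the inequality $n<V_{k+1}$ shows that the risk is at least
\[
r^{2k}\,\frac{V_{k-l}}{V_{k+1}}\,e^{c_1\sqrt{k-l}}\ge r^{2k}\exp\{(c_1/2-o(1))\sqrt k\}.
\]
Since $R_n^*\asymp r^{2k}$ and $k\sim L_n$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Write $k=k_n$, so that $\log n\sim k\log k$ and $\delta_k=n^{-o(1)}$. Along $\mathcal N$,
\begin{equation}\label{scales}
\frac{V_{k-1}\log n}n\le\frac{\gamma\log n}{k\log^2k}\to0,\qquad
\frac n{V_k}\le\frac{k+1}\gamma=o(\log n).
\end{equation}
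By Corollary~\ref{cor}(i), we must prove that $R_n^{\mathrm{ad}}(K)\sim4\delta_{k-1}^2$.

\emph{Upper bound.} As in \cite{Ali}, we combine the ratio estimator with a median of means \cite{DLLO}. Split the sample into $J=\lceil8\log n\rceil$ blocks of nearly equal size. Compute \eqref{estimator} with degree $k-1$ on each block, and let $\widetilde\theta$ be the median of the results.

By \eqref{biasvar} and Chebyshev's inequality, each block estimate lies, with probability at least $3/4$, within distance
\[
d_n=\delta_{k-1}\Bigl\{1+C\sqrt{V_{k-1}\log n/n}\Bigr\}\sim\delta_{k-1}
\]
of $\theta$. By Hoeffding's inequality, $|\widetilde\theta-\theta|\le d_n$ with probability at least $1-e^{-J/8}\ge1-1/n$.

Project $\widehat\theta_R$ onto $[\widetilde\theta-d_n,\widetilde\theta+d_n]$, and then onto $[0,1]$. On the event just described, the error is at most $\min\{|\widehat\theta_R-\theta|,2d_n\}$. Otherwise it is at most one. The risk is therefore at most $(K_R+1)/n$ on $\mathcal Q_0$, and at most $4d_n^2+1/n\sim4\delta_{k-1}^2$ on $\mathcal Q$.

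\emph{Lower bound.} Apply Lemma~\ref{lem:embed} with $m=k$ to the second pair in \eqref{pairs}. We obtain laws with
\[
|\theta(Q^2)-\theta(Q^1)|\sim2\alpha(1-p)\delta_{k-1},\qquad \chi^2(P^2\,\|\,P^1)\le C/V_k .
\]
Fix $0<\eta<1$. For $|y|\le1$, put
\[
\widetilde Q^\ell=(1-\eta)Q^\ell+\frac\eta2\bigl\{\Delta_{(a,(1-y)/2)}+\Delta_{(b,(1+y)/2)}\bigr\}.
\]
For any $Q$, $2\operatorname{Cov}_Q(S,U)=\int(s-\E_QS)\,\sigma_Q(ds)$. By Lemma~\ref{lem:embed}(iii), this quantity equals $\eta y(b-a)/2+o(1)$ under $\widetilde Q^1$, and the $o(1)$ term does not depend on $y$. For large $n$ we can thus choose $y$ so that $\widetilde Q^1\in\mathcal Q_0$.

Mixing with a common law does not increase the $\chi^2$ divergence. By \eqref{scales}, the likelihood ratio of the two samples has second moment at most $(1+C/V_k)^n=n^{o(1)}$ under $\widetilde Q^1$. We now use the constrained risk argument of Brown and Low \cite{BL}. If $\widehat\theta$ has risk at most $K/n$ on $\mathcal Q_0$, the Cauchy--Schwarz inequality gives
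\[
\bigl|\E_{\widetilde Q^2}\widehat\theta-\theta(\widetilde Q^1)\bigr|\le\sqrt{K/n}\;n^{o(1)}=o(\delta_{k-1}).
\]
Its squared bias at $\widetilde Q^2$ is therefore at least
\[
\{4\alpha^2(1-p)^2(1-\eta)^2-o(1)\}\,\delta_{k-1}^2 .
\]
Letting $\alpha\to1$ and $p,\eta\to0$ completes the proof.
\end{proof}

\end{document}
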